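# The Time That Boosted Trees Need to Separate a Noisy Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Bickel, Ritov and Zakai showed that boosting with stumps or trees separates a sample of size $n$ within $O(n^2)$ steps. We determine how far this can be improved for trees of fixed depth $D$ in fixed dimension $d$. We assume a smooth, strictly convex loss of regular growth, a bounded design density, everywhere noisy labels with a unique Bayes rule, and a target that sums of trees can approximate. Let $q=\min(D,d)$. If $q=1$, the order $n^2$ is exact. If $q\ge2$, the time to reach any fixed positive training error below the Bayes risk has exact order $n^2/(\log n)^{2q-1}$, and AdaBoost attains perfect separation within a further factor $\log\log n$. This factor is necessary, in the worst case, when each step need only achieve a small fixed fraction of the best decrease in loss. Whether it is necessary with exactly optimal trees is left open.

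**Keywords:** classification, AdaBoost, Gauss-Southwell algorithm, perfect separation, discrepancy

## 1. Introduction

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. with law $P$, where $X\in[0,1]^d$ and $Y\in\{-1,1\}$, and let $P_n$ be the empirical distribution. Let $\mathcal H$ be the set of $\pm1$-valued trees of depth at most $D$, with splits of the form $x_l\le t$. Stumps are the case $D=1$. Given a loss $W$, write $L_n(F)=P_nW(YF(X))$. For $\alpha\in(0,1]$, an *$\alpha$-run* is any sequence obtained as follows.

0. Set $F_0=0$.
1. Given $F_m$, choose $h_m\in\mathcal H$, let $\lambda_m$ minimize $L_n(F_m+\lambda h_m)$, and set $F_{m+1}=F_m+\lambda_mh_m$. The choice must satisfy
$$L_n(F_m)-L_n(F_{m+1})\ge\alpha\sup_{\lambda\in\mathbb R,\,h\in\mathcal H}\{L_n(F_m)-L_n(F_m+\lambda h)\}.$$

This is Algorithm I of Bickel, Ritov and Zakai (2006), with exact line search. AdaBoost with an exhaustive search over trees is the case $W(t)=e^{-t}$, $\alpha=1$. If $\pm h_m$ fits every label, we stop and regard the sample as separated.

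Let $R(F)=P(YF(X)\le0)$, let $R_n(F)$ be its empirical version, and let $R^*$ be the Bayes risk. We study
$$T(\varepsilon)=\min\{m:R_n(F_m)\le\varepsilon\}.$$
Thus $T(0)$ is the time to perfect separation.

For stumps on the line, the training error bound of Freund and Schapire (1997) gives $T(0)=O(n^2\log n)$. Theorem 7 of Bickel et al. (2006) gives $O(n^2)$ for a large class of losses, by isolating one misclassified point at each step. In the other direction, Freund (1995) bounded the number of rounds from below for an adversarial weak learner. Mukherjee, Rudin and Schapire (2013) bounded from below the time to reach a given exponential loss, linearly in the $\ell_1$ norm that this loss requires. Neither result says when greedy trees separate a typical sample. A bound on the norm is not enough by itself, since a function of arbitrarily small norm can have all the right signs.

The question is tied to discrepancy theory, whose connection with boosting was made by Alon, Gonen, Hazan and Moran (2021). The worst-case discrepancy of $\pm1$ colorings with respect to boxes in dimension $q\ge2$ is now known to be of order $(\log n)^{q-1/2}$. The upper bound is due to Nikolov (2017). The lower bound is due to Wei (2026) in the plane, where he proved it for random points, and to Wengiel (2026) in higher dimensions; see also Lei (2026). Boosting needs a lower bound for all real weights, including very uneven ones. Da Cunha, Larsen and Zou (2026) gave one, with exponent $(q-1)/2$, on a specially constructed point set. We obtain the exponent $q-1/2$ for all weights on the observed random design.

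We have two aims:

1. To show that the bound $n^2$ is attained by stumps on ordinary noisy samples.
2. To find the time scale that replaces it for trees.

Section 2 states the main result. Section 3 proves the lower bound, and with it Bayes consistency for stopping times that are nearly quadratic in $n$. Section 4 gives the upper bounds. Section 5 shows that the last misclassified observation can cost a further factor $\log\log n$. The discrepancy inequality is proved in the appendices.

## 2. Conditions and Main Result

Put $q=\min(D,d)$ and
$$\Delta=\begin{cases}1,&q=1,\\(\log n)^{q-1/2},&q\ge2,\end{cases}\qquad\qquad\tau_n=\frac{n^2}{\Delta^2}.$$
Let $\mathcal F_\infty$ be the linear span of $\mathcal H$, and let $\|F\|_*=\inf\{\sum|\lambda_j|:F=\sum\lambda_jh_j,\ h_j\in\mathcal H\}$. Define
$$p(x)=P(Y=1|X=x),\qquad\widetilde W(x,t)=p(x)W(t)+(1-p(x))W(-t),$$
$$\widetilde W_*(x)=\inf_t\widetilde W(x,t),\qquad w_*=E\widetilde W_*(X).$$
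We use the following conditions.

**S1.** $W\ge0$ is twice continuously differentiable, $W(0)=-W'(0)=1$, and $0<W''\le\kappa(W+1)$ for some $\kappa<\infty$.

**S2.** $X$ has a bounded density on $[0,1]^d$.

**S3.** $\eta\le p\le1-\eta$ for some $\eta>0$, and $P(p(X)=1/2)=0$.

**S4.** $\inf_{F\in\mathcal F_\infty}EW(YF(X))=w_*$.

Condition S1 covers the exponential, logistic and quadratic losses, scaled as $e^{-t}$, $\log_2(1+4^{-t})$ and $(1-t/2)^2$. If $D\ge d$, then S4 follows from S1 and S3. Indeed, the minimizer of $\widetilde W(x,\cdot)$ is bounded, and so it is an $L_1(P)$ limit of uniformly bounded step functions on boxes.

The letters $c,C$ denote positive constants which may change from line to line. They may depend on $d,D,W,P,\alpha$ and on fixed tolerances, but not on $n$, which is always taken large enough.

**Theorem 1** *Assume* S1–S4*, and fix $\alpha\in(0,1]$ and $\varepsilon\in(0,R^*)$. With probability tending to one, the following hold.*

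*a) Every $\alpha$-run satisfies $c\tau_n\le T(\varepsilon)\le C\tau_n$.*

*b) If $q=1$, every $\alpha$-run satisfies $cn^2\le T(0)\le Cn^2$.*

*c) If $q\ge2$ and $W(t)=e^{-t}$, every $\alpha$-run satisfies*
$$c\,\frac{n^2}{(\log n)^{2q-1}}\le T(0)\le C\,\frac{n^2\log\log n}{(\log n)^{2q-1}}.$$
*There is $\alpha_0=\alpha_0(D)>0$ such that, if $\alpha\le\alpha_0$, some $\alpha$-run attains the order of the upper bound.*

Theorem 1 combines Theorems 3, 5 and 7 below. The upper bound in b) is that of Bickel et al. (2006).

We record one standard estimate. For $v\in\mathbb R^n$ let
$$e(v)=\max_{h\in\mathcal H}\sum_iv_ih(X_i),\qquad v(A)=\sum_{i:X_i\in A}v_i .$$
Put $v^m_i=-Y_iW'(Y_iF_m(X_i))$ and $e_m=e(v^m)/n$. For the tree $h$ attaining $e(v^m)$, the function $\varphi(\lambda)=L_n(F_m+\lambda h)$ has $\varphi'(0)=-e_m$. As long as $\varphi$ decreases we have $\varphi\le1$, and hence $\varphi''\le2\kappa$. Taking $\lambda=e_m/(2\kappa)$ shows that every $\alpha$-run satisfies
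$$L_n(F_m)-L_n(F_{m+1})\ge\frac{\alpha e_m^2}{4\kappa}.\tag{1}$$

## 3. The Lower Bound

We first show that functions whose norm is a small multiple of $n/\Delta$ cannot reduce the loss by fitting noise. We then show that a run needs of order $(n/\Delta)^2$ steps to leave this ball, and that inside the ball it soon agrees with the Bayes rule at most points.

### 3.1 A Uniform Law

The following device is used twice. Let $J$ be a finite set with a family of ordered subsets, called *chains*, such that each point lies in at most $\Lambda_1$ chains. For an integer $K\ge1$, let $\mathcal E(K)\subset\mathbb R^J$ be spanned by the indicators of those initial segments of chains whose length is divisible by $K$. If $A$ is a disjoint union of at most $\Lambda_2$ initial segments, then
$$\dim\mathcal E(K)\le\Lambda_1|J|/K,\qquad1_A\in\mathcal E(K)+1_{A'}\ \text{ for a set }A'\text{ with }|A'|\le\Lambda_2K.\tag{2}$$
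The second assertion follows by shortening each segment to a multiple of $K$.

Write $F^B$ for $F$ truncated to $[-B,B]$.

**Lemma 2** *Let $\ell(x,y,t)$, $|t|\le B$, be bounded, measurable and uniformly Lipschitz in $t$. For each $\delta>0$ there is $c_*>0$ such that, with probability tending to one,*
$$\sup\bigl\{|(P_n-P)\ell(X,Y,F^B(X))|:\|F\|_*\le c_*n/\Delta\bigr\}\le\delta.$$

**Proof** Fix any design and rank the points in each coordinate, breaking ties arbitrarily. An *orthant* is a set defined by upper bounds on the ranks in $q$ of the coordinates. Expanding the indicators of its leaves, we write each tree as a combination of orthants whose absolute coefficients sum to at most $4^D$.

For each choice of $q$ coordinates, and of dyadic intervals of ranks in the first $q-1$ of them, form the chain of points in these intervals, ordered by the remaining coordinate. Then (2) applies to all orthants, with $\Lambda_1,\Lambda_2\le C(\log n)^{q-1}$.

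Fix a small $\rho>0$ and take $K=\lceil\Lambda_1/\rho\rceil$, so that $\dim\mathcal E(K)\le\rho n$. Put $V=c_*n/\Delta$. On the sample, each $F$ with $\|F\|_*\le V$ lies in $\mathcal E(K)+G$ for some
$$G\in4^DV\operatorname{conv}\{\pm1_{A'}\},$$
where $A'$ ranges over at most $Cn^q$ sets of size at most $C(\log n)^{2q-2}/\rho$.

If $q=1$, then $P_n|G|\le Cc_*/\rho$. If $q\ge2$, we use Maurey's sampling argument (Pisier, 1981). Averaging $k=\lfloor\rho n/\log n\rfloor$ independent draws from the convex combination approximates $G$ in $L_2(P_n)$ with root mean square error at most
$$CV\Bigl(\frac{(\log n)^{2q-2}}{\rho nk}\Bigr)^{1/2}\le\frac{Cc_*}{\rho}.$$
There are at most $e^{C\rho n}$ such averages. In either case, $F$ is within $Cc_*/\rho$ in $L_1(P_n)$ of one of $e^{C\rho n}$ translates of $\mathcal E(K)$.

Truncate the vectors in a translate at $\pm B$, and round them down to multiples of $\rho$. The result is determined by $Cn/\rho$ affine inequalities in at most $\rho n$ variables. By Sauer's lemma it takes at most $\exp\{C\rho n\log(1/\rho)\}$ values.

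Take $c_*=\rho^2$. For every design, the functions $F^B$ then have an $L_1(P_n)$ cover of radius $C\rho$ and log-cardinality at most $C\rho n\log(1/\rho)$. By symmetrization, the supremum in the lemma has expectation at most $C\sqrt{\rho\log(1/\rho)}$. Choose $\rho$ to make this less than $\delta/2$, and apply the bounded differences inequality. ■

### 3.2 Following the Path

Condition S2 is not needed here.

**Theorem 3** *Assume* S1, S3 *and* S4*, and fix $\alpha\in(0,1]$ and $\zeta>0$. There are $c>0$ and $m_0<\infty$ such that, with probability tending to one, every $\alpha$-run satisfies*
$$R_n(F_m)\ge R^*-\zeta\quad(0\le m\le c\tau_n),\qquad R(F_m)\le R^*+\zeta\quad(m_0\le m\le c\tau_n).$$
*In particular, any deterministic stopping time $m_n\to\infty$ with $m_n=o(\tau_n)$ is Bayes consistent.*

**Proof** We intersect finitely many events whose probabilities tend to one. None of them depends on the run.

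We have $\widetilde W(x,0)=1$, and the derivative of $\widetilde W(x,\cdot)$ at zero is $1-2p(x)$. Hence $\psi=1-\widetilde W_*$ is almost surely positive. Choose $\psi_0>0$ with $P(\psi(X)<\psi_0)<\zeta/4$, and put $\delta=\min(\eta/6,\psi_0\zeta/20)$. Choose $B\ge4/\eta$ so large that $W(B)-\inf_{t\ge B}W(t)\le\delta$. Then $L_n(F^B)\le L_n(F)+\delta$ for every $F$.

Apply Lemma 2 to $W(yt)$ and to $\widetilde W(x,t)$. With $V=c_*n/\Delta$, we obtain
$$Q\,\widetilde W(X,F^B(X))\le L_n(F)+3\delta\qquad\text{for }\|F\|_*\le V,\quad Q\in\{P,P_n\}.\tag{3}$$
Convexity gives $\widetilde W(x,t)\ge\eta(1+|t|)$. One consequence, needed in Section 5, is
$$L_n(F)\ge\eta/2\qquad\text{for }\|F\|_*\le V.\tag{4}$$
Another is that, if $\|F\|_*\le V$ and $L_n(F)\le1$, then $P_n(|F|\ge B)\le1/2$. At such an $F$, the second derivative of $L_n$ in any direction $h\in\mathcal H$ is at least $\beta=\frac12\min_{|t|\le B}W''(t)>0$.

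We claim that
$$\|F_m\|_*\le\sum_{j<m}|\lambda_j|\le\sqrt{2m/\beta}\qquad\text{for }m<\beta V^2/2.\tag{5}$$
Follow the polygonal path through $F_0,\dots,F_m$, giving the $j$th segment length $|\lambda_j|$, and stop if the total length reaches $V$. On each segment traversed, the loss is decreasing and has second derivative at least $\beta$. A segment of length $\lambda$, complete or not, therefore lowers the loss by at least $\beta\lambda^2/2$. The total decrease is at most one. By Cauchy-Schwarz, the length traversed is at most $\sqrt{2m/\beta}<V$. So the path was not stopped, and (5) follows.

By S4 and the law of large numbers, there is a fixed $F^*\in\mathcal F_\infty$ with $L_n(F^*)\le w_*+\delta/2$. As long as $L_n(F_m)>w_*+\delta$, convexity and (5) give
$$e_m\ge\frac{\delta/2}{\|F^*\|_*+\sqrt{2m/\beta}}.$$
The squares of these bounds have a divergent sum, as in the proof of Theorem 1 of Bickel et al. (2006). By (1), there is a constant $m_0$ such that $L_n(F_m)\le w_*+\delta$ for $m\ge m_0$.

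Let $m_0\le m<\beta V^2/2$ and $A=\{x:F_m(x)(2p(x)-1)\le0\}$. On $A$, convexity gives $\widetilde W(x,F_m^B(x))\ge1$. We may assume that $P_n\widetilde W_*\ge w_*-\delta$ and $P_n(\psi<\psi_0)\le\zeta/4$. Then (3) yields, for both choices of $Q$,
$$Q(\psi1_A)\le5\delta,\qquad Q(A)\le\zeta/4+5\delta/\psi_0\le\zeta/2.$$
Outside $A$, the sign of $F_m$ is the Bayes rule, whose training error we may assume to be at least $R^*-\zeta/2$. Both assertions follow for these $m$.

Finally, the sets $\{(x,y):yF(x)\le0\}$, with $F$ a combination of at most $m_0$ trees, form a VC class. Each has probability at least $R^*$. Uniform convergence on this class covers $m<m_0$. ■

**Remarks:**

1. Bartlett and Traskin (2007) proved consistency of AdaBoost stopped after $n^{1-\epsilon}$ steps, for general VC classes and without S3. For trees, and under S3 and S4, Theorem 3 extends the permitted range to $o(\tau_n)$.
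2. Trees of any fixed depth have $q=1$ when $d=1$. Placing such a design on the diagonal of $[0,1]^d$ shows that, for arbitrary designs, the order $n^2$ cannot be improved at any fixed depth or dimension.

## 4. The Upper Bounds

Under S2, the observations almost surely have distinct values in each coordinate. The indicator of one observation is then half the difference of two stumps, so that
$$e(v)\ge\|v\|_\infty\ge\|v\|_1/n.\tag{6}$$
This is the source of the bound $n^2$. Trees gain a factor $\Delta$.

**Theorem 4** *Under* S2*, with probability at least $1-e^{-\sqrt n}$,*
$$e(v)\ge c\,\Delta\,\|v\|_1/n\qquad\text{for all }v\in\mathbb R^n.\tag{7}$$

For $q=1$ this is (6). The proof for $q\ge2$ is in Appendices A and B.

**Theorem 5** *Assume* S1*, and let the design satisfy* (6) *and* (7)*. Then, for every labeling, every $\alpha$-run and every $\varepsilon\in(0,1)$,*
$$T(\varepsilon)\le C\tau_n/\varepsilon^2,\qquad T(0)\le Cn^2.$$
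*If $q\ge2$ and $W(t)=e^{-t}$, then also $T(0)\le C\tau_n\log\log n$.*

**Proof** A misclassified observation has $|v_i^m|\ge1$. Thus $R_n(F_m)>\varepsilon$ implies $e_m\ge c\varepsilon\Delta/n$, and $R_n(F_m)>0$ implies $e_m\ge1/n$. The first two bounds follow from (1), since $0\le L_n(F_m)\le1$.

For the exponential loss, write $Z_m=L_n(F_m)=\|v^m\|_1/n$ and $\gamma_m=e_m/Z_m$. The best step multiplies the loss by $(1-\gamma_m^2)^{1/2}$, so
$$Z_m-Z_{m+1}\ge\alpha Z_m\gamma_m^2/2.$$
By (7), $\gamma_m\ge c\Delta/n$. Hence $Z_m\le e^{-cm/\tau_n}$, and $Z_m\le1/\Delta$ after $C\tau_n\log\Delta$ steps. While some observation is misclassified, (6) gives $\gamma_m\ge1/(nZ_m)$, and therefore
$$Z_m^2-Z_{m+1}^2\ge Z_m(Z_m-Z_{m+1})\ge\frac{\alpha}{2n^2}.$$
Once $Z_m^2\le\Delta^{-2}$, this can happen at most $2\tau_n/\alpha$ times. ■

## 5. The Last Observation

We now show that the factor $\log\log n$ in Theorem 5 cannot be removed for general $\alpha$. The reason is that the value of a tree at one lightly weighted point can be prescribed at the cost of a constant factor in its correlation with the weights.

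### 5.1 A Slow Run

**Lemma 6** *Let $D\ge2$, and let the observations have distinct values in each coordinate. Put $\theta=1/(2^{D+1}(D+2))$. For each $v\in\mathbb R^n$ and $s\in\{-1,1\}$ there is $h\in\mathcal H$ with*
$$h(X_1)=s,\qquad\sum_iv_ih(X_i)\ge\theta e(v)-2|v_1|.$$

**Proof** Setting $v_1$ to zero changes every correlation by at most $|v_1|$, so assume $v_1=0$. By symmetry, take $s=1$. Let $u$ be the largest correlation among trees with $h(X_1)=1$. The constant tree, and the tree that is positive at $X_1$ and negative at all other observations, show that $|\sum_iv_i|\le u$.

Call an intersection of at most $D$ coordinate half-spaces a *cell*. If a cell $A$ omits $X_1$, the tree $1-2\cdot1_A$ shows that $v(A)\ge-u$.

For an upper bound, write $A=H_1\cap\dots\cap H_k$, with $k\le D$ and $X_1\notin H_1$. The observations other than $X_1$ are partitioned by $A$ and at most $D+1$ further cells omitting $X_1$. These are the sets $H_1\cap\dots\cap H_{j-1}\cap H_j^c$ for $2\le j\le k$, the slab between $H_1$ and $X_1$, and the half-space beyond $X_1$. Hence $|v(A)|\le(D+2)u$.

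This bound applies to all leaves of a tree but one. The remaining leaf is controlled by $|\sum_iv_i|\le u$. Thus $e(v)\le2(2^D-1)(D+2)u+u\le u/\theta$. ■

**Theorem 7** *Assume* S2–S4*, $q\ge2$ and $W(t)=e^{-t}$, and put $\alpha_0=\theta^2/8$. With probability tending to one, there is an $\alpha_0$-run that misclassifies the first observation at every step $m\le c\tau_n\log\log n$.*

**Proof** Work on the event where (4) and (7) hold and no tree fits all the labels. Consider first any sequence of trees with exact line searches, and put $u_m=\log(1/Z_m)$. The function $\log L_n$ is convex and vanishes at zero, so (4) implies
$$u_m\le\log(2/\eta)\max(1,\|F_m\|_*/V).$$
Exact line search gives $Z_{j+1}=Z_j/\cosh\lambda_j$, so $u_m=\sum_{j<m}\log\cosh\lambda_j$. Since $|\lambda|\le C(\sqrt{\log\cosh\lambda}+\log\cosh\lambda)$, we have $\|F_m\|_*\le C(\sqrt{mu_m}+u_m)$. As $V\to\infty$, the two inequalities give
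$$u_m\le C(1+m/\tau_n).\tag{8}$$
Thus every such sequence has $Z_m\ge\Delta^{-1/2}$ up to time $m_1=\lfloor c\tau_n\log\log n\rfloor$.

We construct the run by induction, keeping $Y_1F_m(X_1)\le0$. This holds for $m=0$. At a step $m<m_1$, compute the optimal AdaBoost update, with coefficient $\lambda^*\ge0$ and resulting loss $Z^*\ge\Delta^{-1/2}$. Use this update if it leaves the first observation misclassified. Otherwise,
$$|v_1^m|<e^{\lambda^*}\le2Z_m/Z^*\le2\sqrt\Delta\,Z_m,$$
whereas $e(v^m)\ge c\Delta Z_m$ by (7). For large $n$, Lemma 6 supplies a tree with $h(X_1)=-Y_1$ and correlation at least $\theta e(v^m)/2$. We use this tree instead.

Its coefficient is positive, so the first observation stays misclassified. It lowers the loss by at least $Z_m\theta^2\gamma_m^2/8$, and no step lowers the loss by more than $Z_m\gamma_m^2$. The sequence is therefore an $\alpha_0$-run. ■

### 5.2 Discussion

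1) For the exponential loss, (8) and the proof of Theorem 5 describe the whole later course of the algorithm. Under S2–S4, with probability tending to one, every $\alpha$-run has $\log(1/Z_m)\asymp m/\tau_n$ for all $m\ge\tau_n$.

2) Two gaps remain when $q\ge2$, and both concern training error exactly zero. For AdaBoost with $\alpha>\alpha_0$, including $\alpha=1$, we determine $T(0)$ only up to the factor $\log\log n$. For the other losses in S1, we have shown only that $T(0)$ lies between $c\tau_n$ and $Cn^2$.

## 6. Conclusions

Under S1–S4, the training error of boosting stays near or above the Bayes risk for a number of steps of order $\tau_n$, and it reaches any fixed positive level on that same scale. The quadratic bound of Bickel, Ritov and Zakai is therefore exact for stumps. For AdaBoost with trees that combine $q\ge2$ coordinates, it improves by the factor $(\log n)^{2q-1}$, up to $\log\log n$, and by no more.

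## Appendix A. A Small Ball Inequality

In this appendix $q\ge2$, constants depend only on $q$, and $b$ is a sufficiently large integer. Put
$$\nu=2^b,\qquad\sigma=b^{q-1/2}/\nu,\qquad\Omega=\{1,\dots,\nu\}^q.$$
Norms, inner products and the averages $E_z$ refer to the uniform probability on $\Omega$. Let $\phi_z(x)=1(x\le z)$, with coordinatewise order, and let $\mathcal C=\operatorname{conv}\{\pm\phi_z:z\in\Omega\}$. Write $\overline G=G-E(G|x_q)$.

We use the following theorem of Blei, Gao and Li (2007). For $0<t<1/2$, the probability distribution functions on $[0,1]^q$ have an $L_2$ cover of radius $t$ and log-cardinality at most $Ct^{-1}(\log(1/t))^{q-1/2}$. After reflection, each member of $\mathcal C$ is a step function $aF-(1-a)F'$, with $a\in[0,1]$ and $F,F'$ distribution functions. So the same bound holds for $\mathcal C$.

The next lemma is a local converse. It is closely related, by duality, to the sharp small ball estimate for the Brownian sheet of Bilyk, Neumayer and Ullrich (2026), and we do not claim its exponent as new. We prove the form we need by a second moment computation for multiplicative chaos (Kahane, 1985).

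**Lemma 8** *There is $\mathcal T\subset\mathcal C$ with $|\mathcal T|\ge e^{c\nu}$ such that the difference $G$ of any two distinct members satisfies $\|\overline G\|_1\ge c\sigma$ and $\|G\|_2\le C\sigma$.*

**Proof** In one coordinate, let $Q_0$ be the averaging operator. For $1\le j\le b$, let $Q_j$ be the difference of the conditional expectations on the dyadic partitions into $2^j$ and $2^{j-1}$ intervals. The function $Q_j1(\cdot\le z)$ vanishes outside the interval of the coarser partition containing $z$. On that interval it equals $\pm\min(r,1-r)$, where $r$ is the fraction of the interval at or below $z$. Hence, for $0\le j\le b$,
$$\|Q_j1(\cdot\le z)\|_2^2\le2^{-j},\qquad E_z\|Q_j1(\cdot\le z)\|_2^2\ge2^{-j}/8.\tag{9}$$

Let $k$ be the largest integer with $2^kb^{q-1}\le\nu$. Then $k\asymp b$ and $\sigma\asymp\sqrt k\,2^{-k}$. Let $\Pi$ be the sum of the projections $Q_{j_1}\otimes\dots\otimes Q_{j_q}$ over $j_1+\dots+j_q=k$, $j_1\ge1$. The number of terms is of order $k^{q-1}$.

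Let $g$ be a standard Gaussian vector in the range of $\Pi$. Each value $g(x)$ has variance $\operatorname{rank}\Pi\le C\nu$, so $E\|g\|_4^4\le C\nu^2$. Also $\langle g,G\rangle=\langle g,\overline G\rangle$, because $j_1\ge1$. Define
$$\Gamma(z,z')=\langle\Pi\phi_z,\Pi\phi_{z'}\rangle,\qquad\beta^2=2^{k-1}(k+1)^{2-q},$$
$$\Psi(z)=\exp\{\beta\langle g,\phi_z\rangle-\beta^2\Gamma(z,z)/2\},\qquad F_g=E_z[(\Psi(z)-1)\phi_z].$$
Gaussian integration and (9) give
$$E\,E_z|\Psi(z)-1|\le2,\qquad E\langle g,F_g\rangle=\beta E_z\Gamma(z,z)\ge c\beta k^{q-1}2^{-k}\ge c\sigma\sqrt\nu.\tag{10}$$

Take $z,z'$ independent and uniform. Let $t_l$ be the first position at which the $b$ binary digits of $z_l-1$ and $z'_l-1$ differ, appending independent random digits if necessary. The $t_l$ are independent, with $P(t_l=t)=2^{-t}$. Only multi-indices with all $j_l\le t_l$ contribute to $\Gamma(z,z')$, and each contributes at most $2^{-k}$ in absolute value.

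Put $u=\sum_lt_l-k$. There are no such indices if $u<0$. Otherwise there are at most $(\min(u,k)+1)^{q-1}$, and so $\beta^2|\Gamma|\le(u+1)/2$. A given value of $u$ has probability at most $(k+u)^{q-1}2^{-k-u}$. Since $e^{1/2}<2$,
$$\begin{aligned}E\|\Pi F_g\|_2^2&=E_{z,z'}\bigl[\Gamma\,(e^{\beta^2\Gamma}-1)\bigr]\le\beta^2E_{z,z'}\bigl[\Gamma^2e^{\beta^2|\Gamma|}\bigr]\\&\le\beta^28^{-k}\sum_{u\ge0}(k+u)^{q-1}(u+1)^{2q-2}2^{-u}e^{(u+1)/2}\le Ck4^{-k}\le C\sigma^2.\end{aligned}\tag{11}$$

Let $\mathcal U=\{F\in\mathcal C:\|\Pi F\|_2\le\sigma\}$. By (10), (11) and Markov's inequality, $P(F_g/a\notin\mathcal U)\le C/a$ for $a\ge1$. We have $|\langle g,F_g\rangle|\le\|g\|_2\|\Pi F_g\|_2$. By Hölder's inequality, the exceptional event therefore contributes at most $C\sigma\sqrt\nu\,a^{-1/4}$ to $E\langle g,F_g\rangle$. Taking $a$ to be a large constant, and using $0\in\mathcal U$, we get
$$E\sup_{F\in\mathcal U}\langle g,F\rangle\ge c_1\sigma\sqrt\nu.\tag{12}$$

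By the theorem of Blei et al., we can partition $\mathcal U$ into at most $\exp(c_1^2\nu/16)$ parts of $L_2$ diameter at most $C_1\sigma$. In each part choose a maximal $\delta\sigma$-separated set for the seminorm $\|\overline G\|_1$. Let $\mathcal T'$ be the union of these sets. Each member of $\mathcal U$ differs from a member of $\mathcal T'$ by some $G$ with
$$\|\overline G\|_{4/3}\le\bigl(\|\overline G\|_1\|\overline G\|_2\bigr)^{1/2}\le\sqrt{C_1\delta}\,\sigma.$$
The left side of (12) is thus at most $\sigma\sqrt{2\log|\mathcal T'|}+C\sigma\sqrt{C_1\delta\nu}$. For a small constant $\delta$, this forces $\log|\mathcal T'|\ge c_1^2\nu/8$. Take for $\mathcal T$ the largest of the separated sets. ■

**Lemma 9** *Let $\xi_1,\dots,\xi_\nu$ be independent and uniform on $\{1,\dots,\nu\}^{q-1}$. There is $c_0>0$ such that, for all numbers $w_i$ with $1\le|w_i|\le6$ and all $f:\Omega\to\mathbb R$,*
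$$P\Bigl(\max_{z\in\Omega}\Bigl|f(z)+\sum_{i=1}^\nu w_i\phi_z(\xi_i,i)\Bigr|\le c_0b^{q-1/2}\Bigr)\le e^{-c_0\nu}.$$

**Proof** We first note that the characteristic function of any probability $\mu$ on $[-t,t]$ satisfies
$$\int_1^2|\hat\mu(\omega)|^2d\omega\ge e^{-20\pi t}.\tag{13}$$
Indeed, $e^{\mathrm it\omega}\hat\mu(\omega)$ is analytic and bounded by one in the upper half-plane, and is at least $e^{-2t}$ at $\omega=\mathrm i$. The Poisson inequality for the logarithm of its modulus gives
$$-2t\le\int_{\mathbb R}\frac{\log|\hat\mu(\omega)|}{\pi(1+\omega^2)}\,d\omega\le\frac1{5\pi}\int_1^2\log|\hat\mu(\omega)|\,d\omega.$$
Jensen's inequality yields (13).

For each $F\in\mathcal T$ fix a representation $F=\sum_za_z\phi_z$ with $\sum|a_z|\le1$, and put
$$U_F=\sum_za_zf(z)+\sum_iw_iF(\xi_i,i).$$
On the event in the lemma, $|U_F|\le c_0\sigma\nu$ for all $F\in\mathcal T$.

Let $G=F-F'$ for distinct $F,F'\in\mathcal T$. Put $H=G(\xi,I)-G(\xi',I)$, where $\xi,\xi',I$ are independent and uniform. Lemma 8 gives $E|H|\ge c\sigma$ and $EH^2\le C\sigma^2$. For a large constant $C_2$, it follows that $E[|H|;|H|\le C_2\sigma]\ge c\sigma$, and hence $E[H^2;|H|\le C_2\sigma]\ge c\sigma^2$.

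Put $\omega_0=1/(12C_2\sigma)$. We use $|y|\le\exp\{-(1-|y|^2)/2\}$, and $1-\cos y\ge y^2/3$ for $y\in[-1,1]$. By independence, for $1\le\omega\le2$,
$$\bigl|Ee^{\mathrm i\omega\omega_0(U_F-U_{F'})}\bigr|\le\exp\Bigl\{-\frac\nu2E\bigl[1-\cos(\omega\omega_0w_IH)\bigr]\Bigr\}\le e^{-c\nu}.$$

Let $\mu$ be the empirical distribution of the numbers $\omega_0U_F$, $F\in\mathcal T$. Expanding the square gives
$$E\int_1^2|\hat\mu|^2\le|\mathcal T|^{-1}+e^{-c\nu}\le2e^{-c_2\nu}.$$
By (13) and Markov's inequality, the probability in the lemma is at most $2\exp(20\pi c_0\omega_0\sigma\nu-c_2\nu)$. Since $\omega_0\sigma$ is a constant, a small $c_0$ gives the result. ■

## Appendix B. Proof of Theorem 4

Let $q\ge2$. Only the first $q$ coordinates are used. The indicator of an orthant is the average of a tree and the constant one, and a box is a signed sum of $2^q$ orthants. It is therefore enough to find, for each $v$ with $\|v\|_1=n$, a box $A$ with $|v(A)|\ge c\Delta$.

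We select observations whose weights are comparable, and apply Lemma 9 to them in many rounds. Each round reveals new digits of their coordinates, a device also used by Wei (2026). With $M$ rounds, the exponent of the failure probability grows like $M$, while the log-cardinality of the net we need grows only like $\sqrt M$.

### B.1 A Local Seminorm

Fix $S\subset\{1,\dots,n\}$ of size $s\ge2\sqrt n$, and an integer $M\ge1$ for which
$$b=\lfloor(\log_2n)/(2qM)\rfloor$$
is large. As before, $\nu=2^b$.

In round $\ell=0,\dots,M-1$, partition the first $q-1$ coordinates into dyadic cubes of side $2^{-\ell b}$. Within each cube, sort the observations from $S$ by their $q$th coordinate, and cut them into consecutive *groups* of $\nu$. At most $2^{qMb}\le\sqrt n$ observations are left over. Retain $k=\lceil s/(2\nu)\rceil$ groups in each round, taking the first ones in a fixed order of the cubes.

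Divide the cube of a group into $\nu^{q-1}$ equal subcubes. For $z\in\Omega$, let $A_z$ be the following box. In the first $q-1$ coordinates, it consists of the subcubes with index at most $(z_1,\dots,z_{q-1})$. In coordinate $q$, it is the closed interval from the first to the $z_q$th member of the group. Boxes belonging to different groups of one round are disjoint. Define the seminorm
$$N(v)=\frac1{Mk}\sum_{\text{groups}}\max_{z\in\Omega}|v(A_z)|,$$
where the sum runs over the retained groups of all rounds. Some box $A$ has $|v(A)|\ge N(v)$.

**Lemma 10** *Let $w\in\mathbb R^n$ be fixed, with $r/2\le|w_i|\le3r$ on $S$ for some $r>0$. If the density of $X$ is at most $f_{\max}$, then*
$$P\bigl(N(w)\le c_0rb^{q-1/2}/4\bigr)\le f_{\max}^s\,e^{-c_0Ms/8}.$$

**Proof** Condition on the observations outside $S$. At the cost of the factor $f_{\max}^s$, take those in $S$ to be uniform, and condition on their $q$th coordinates. Reveal the other coordinates $b$ digits at a time.

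The groups and boxes of round $\ell$ are determined by the first $\ell b$ digits. The next $b$ digits give independent uniform subcube indices, and these determine the maxima of the round. Given the earlier digits, the maxima are independent. Lemma 9 applies to each of them, with weights $2w_i/r$ and with $f$ accounting for the observations outside $S$. Hence any specified $j$ groups all have maximum at most $c_0rb^{q-1/2}/2$ with probability at most $e^{-c_0\nu j}$.

The event in the lemma requires at least $Mk/2$ such groups. Its probability is at most $2^{Mk}e^{-c_0\nu Mk/2}\le e^{-c_0Ms/8}$. ■

### B.2 A Net

The next two lemmas are deterministic, with constants depending only on $q$. They adapt the partial coloring method of Beck (1981) and Spencer (1985), and the binary rounding of Lovász, Spencer and Vesztergombi (1986).

**Lemma 11** *For each nonempty $J\subset\{1,\dots,n\}$ there is $\chi\in\{-1,0,1\}^n$, supported in $J$, with at least $|J|/10$ nonzero entries and $N(\chi)\le C\sqrt M\,b^{q-1/2}$.*

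**Proof** The case $|J|\le2$ is trivial. Put $\Lambda=(b+1)^{q-1}$. For each retained group and each product of dyadic intervals of subcube indices, form a chain. It consists of the points of $J$ that lie in this product and in the largest box of the group, ordered by coordinate $q$. Then (2) applies to every $A_z$, with $\Lambda_1=M\Lambda$ and $\Lambda_2=\Lambda$.

For a small absolute constant $\rho$, let $K=\lceil M\Lambda/\rho\rceil$. Put $\mathcal E_0=\mathbb R^J$ and $\mathcal E_t=\mathcal E(2^tK)$ for $t\ge1$. These spaces decrease to $\{0\}$, and $\dim\mathcal E_t\le\rho2^{-t}|J|$ for $t\ge1$. Let $\Pi_t$ be the Euclidean projection onto $\mathcal E_t\ominus\mathcal E_{t+1}$. By (2), $\Pi_t1_{A_z}$ has squared length at most $2^{t+1}\Lambda K$.

Let $y$ be uniform on $\{-1,1\}^J$. Each group has $2^{qb}$ boxes, so the sub-Gaussian maximal inequality gives $EN(\Pi_ty)\le C\sqrt{2^tb\Lambda K}$. Let $\Theta$ be a sufficiently large constant times $\sqrt{b\Lambda K}$. By Markov's inequality, at least half of all sign vectors satisfy
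$$N(\Pi_ty)\le2^t\Theta\qquad\text{for all }t\ge0.$$

For $t\ge1$, the volume bound partitions the $N$-ball of radius $2^t\Theta$ in $\mathcal E_t$ into at most $(1+2\cdot4^t)^{\dim\mathcal E_t}$ sets of diameter at most $2^{1-t}\Theta$. The product of these numbers is at most $e^{C\rho|J|}\le2^{|J|/10}$. So there are at least $2^{0.9|J|-1}>2^{|J|/2}$ sign vectors whose pairwise $N$-distances are at most $2\Theta+\sum_{t\ge1}2^{1-t}\Theta=4\Theta$.

A Hamming ball of radius $|J|/10$ has at most $2^{|J|/2}$ elements. Hence two of these vectors differ in at least $|J|/10$ places. Let $\chi$ be half their difference, and note that $\Theta\le C\sqrt M\,b^{q-1/2}$. ■

For $a>0$ define the finite, nonrandom set
$$\mathcal N_a=\Bigl\{\sum_{t\ge0}2^{-t}a\,y_t:\ y_t\in\mathbb Z^n,\ \|y_t\|_1\le2^{-t}n/a\Bigr\}.$$
At most $(e+2en/u)^u$ integer vectors have $\ell_1$ norm at most $u$. Summing the logarithms over $t$ gives
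$$\log|\mathcal N_a|\le C(n/a)\log(2+a).\tag{14}$$

**Lemma 12** *For each $v$ with $\|v\|_1\le n$ there is $w\in\mathcal N_a$ with $\|v-w\|_\infty\le2a$ and $N(v-w)\le Ca\sqrt M\,b^{q-1/2}$.*

**Proof** Round $v$ toward zero to a vector $u\in2^{-t_0}a\mathbb Z^n$, with $t_0$ so large that $\|v-u\|_1\le a$. We treat $t=t_0,\dots,1$ in turn. At the start of stage $t$ we have $u\in2^{-t}a\mathbb Z^n$ and $\|u\|_1\le n$.

Let $J$ index the entries that are odd multiples of $2^{-t}a$, so that $|J|\le2^tn/a$. With $\chi$ from Lemma 11, replace $u$ by $u\pm2^{-t}a\chi$. No entry crosses zero, so one of the two signs does not increase $\|u\|_1$, and we use that sign. The altered entries become even.

Do this $14t$ times, updating $J$ each time, or until $J$ is empty. Since $0.9^{14}<1/4$, at most $2^{-t}n/a$ odd entries remain. Let $y_t$ equal $\operatorname{sgn}u_i$ at these entries and zero elsewhere, and subtract $2^{-t}ay_t$ from $u$. All entries are now even and the norm has not increased, so the next stage can begin.

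At the end, $u=ay_0$ with $\|y_0\|_1\le n/a$. Put $w=\sum_t2^{-t}ay_t$. It differs from $v$ only by the initial rounding and the colorings. In each stage, a coloring alters any given entry at most once, so $\|v-w\|_\infty\le2a$. Finally,
$$N(v-w)\le a+\sum_{t\ge1}14t\,2^{-t}a\cdot C\sqrt M\,b^{q-1/2}.\qquad■$$

### B.3 The Union Bound

Let $\|v\|_1=n$. The entries smaller than $1/2$ in absolute value contribute at most $n/2$, and $\sum_j1/(4j^2)<1/2$. So for some $j\ge1$, with $r=2^{j-2}$, the set $S=\{i:r\le|v_i|<2r\}$ contributes at least $n/(4j^2)$. Its size satisfies
$$s\ge\frac{n}{8j^2r}.\tag{15}$$
If $r\ge\Delta$, a box containing one observation from $S$ and no other observation suffices. We may therefore assume $j\le2+\log_2\Delta$, in which case $s\ge2\sqrt n$.

For each such $j$, put
$$M=M_0j^6,\qquad a=c_3r/\sqrt M,$$
where $M_0$ is a large integer constant. Then $b\to\infty$ uniformly in $j$. Choose $c_3\le1/4$, independently of $M_0$, so that the bound on $N(v-w)$ in Lemma 12 is at most $c_0rb^{q-1/2}/8$. By (14) and (15),
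$$\log|\mathcal N_a|\le Cj^3\sqrt M\,s=\frac{CMs}{\sqrt{M_0}},\qquad\log\Bigl\{\binom nsf_{\max}^s\Bigr\}\le Cjs\le\frac{CMs}{M_0},$$
with $C$ independent of $M_0$.

For given $j$ and $s$ satisfying (15), apply Lemma 10 to all sets $S$ of size $s$, and to all $w\in\mathcal N_a$ with $r/2\le|w_i|\le3r$ on $S$. If $M_0$ is large, the total failure probability is at most $e^{-s}$. Its sum over $j$ and $s$ is at most $e^{-\sqrt n}$.

Outside this exceptional event, take any $v$ as above, with its $j$ and $S$, and take $w$ from Lemma 12. Since $2a\le r/2$, we have $r/2\le|w_i|\le3r$ on $S$. Therefore
$$N(v)\ge N(w)-N(v-w)\ge\frac{c_0}8\,rb^{q-1/2}\ge c\,2^jj^{-6q}\Delta\ge c\Delta.\qquad■$$
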